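# UnICORNN over very long horizons: the sharp rate of gradient growth and its suppression by arbitrarily weak noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a recurrent neural network on very long sequences requires gradient bounds that remain valid for large time horizons. For the oscillator network UnICORNN, Rusch and Mishra stated a bound that is cubic in the horizon $T$, but their argument covers only short horizons. We prove a bound for all horizons and depths, of the form $\mathrm{poly}(T)e^{\Lambda T}$ with an explicit rate $\Lambda$. The rate is optimal as the time step tends to zero, and the cubic bound is false for large $T$. We then prove that arbitrarily weak noise removes the exponential growth, without damping and for arbitrary weights. Over $N$ steps, gradients are at most $\exp(N^{5/6+o(1)})$ when the noise enters the pre-activations, and at most $\exp(N^{1/2+o(1)})$ when it enters the forces. The exponent $1/2$ cannot be lowered.

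## 1. Introduction

Recurrent neural networks (RNNs) are trained by multiplying Jacobians along an input sequence. These products can grow or decay exponentially with the length of the sequence. This is the *exploding and vanishing gradient problem* (Pascanu et al., 2013).

Remedies include gating (Hochreiter & Schmidhuber, 1997), unitary recurrent matrices (Arjovsky et al., 2016) and damped oscillators with restricted weights (Rusch & Mishra, 2021a). The UnICORNN architecture of Rusch & Mishra (2021b) stacks layers of independent, undamped oscillators. Its main guarantee, Proposition 3.1 of that paper, asserts that for a small time step $\Delta t$ the loss gradient is $\mathcal O(T^3)$, where $T=N\Delta t$ and $N$ is the sequence length. No smallness of the weights is assumed.

However, the proof replaces an exponential by a linear function, which is legitimate only for short horizons. This leaves open the question for which the architecture was designed: *how fast do the gradients of UnICORNN grow on very long sequences, and can exponential growth be excluded without damping or restrictions on the weights?* The aim of this article is to answer it.

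Our analysis rests on two observations. First, the gradient of a neuron is an oscillator whose stiffness is modulated by the input. The worst input pumps it like a swing, and this determines a sharp exponential rate. Second, pumping requires the neuron to return frequently to the unsaturated part of its activation function. Since the dynamics preserves area, noise can only increase the entropy of the state, and the total increase over $N$ steps is $\mathcal O(\log N)$. We show that this is too little to sustain pumping, whatever input has been chosen in advance.

## 2. The RNN under consideration

UnICORNN with $L$ layers is the recursion

$$
\begin{aligned}
\mathbf z^\ell_n&=\mathbf z^\ell_{n-1}-\Delta t\,\hat\sigma(\mathbf c^\ell)\odot\big[\sigma(\mathbf w^\ell\odot\mathbf y^\ell_{n-1}+\mathbf V^\ell\mathbf y^{\ell-1}_n+\mathbf b^\ell)+\alpha\mathbf y^\ell_{n-1}\big],\\
\mathbf y^\ell_n&=\mathbf y^\ell_{n-1}+\Delta t\,\hat\sigma(\mathbf c^\ell)\odot\mathbf z^\ell_n ,
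\end{aligned}\tag{1}
$$

with zero initial states and input $\mathbf y^0_n=\mathbf u_n$. Here $\sigma=\tanh$, $\hat\sigma(c)=1/(1+e^{-c})$, $\alpha\ge0$ and $0<\Delta t<1$. The loss is

$$
\mathcal E=\frac1N\sum_{n=1}^N\mathcal E_n,\qquad \mathcal E_n=\frac12\|\mathbf y_n^L-\bar{\mathbf y}_n\|_2^2 .
$$

A parameter $\theta$ of layer $\ell$ is any entry of $\mathbf w^\ell,\mathbf V^\ell,\mathbf b^\ell$ or $\mathbf c^\ell$. We write $U=\max_{n\le N}\|\mathbf u_n\|_\infty$, $\bar Y=\max_{n\le N}\|\bar{\mathbf y}_n\|_\infty$ and $a^\pm=\max(\pm a,0)$.

Consider one neuron of layer $\ell$, with parameters $w,b,c$ and row $\mathbf v$ of $\mathbf V^\ell$. Put $h=\Delta t\,\hat\sigma(c)$ and $x_n=\mathbf v\cdot\mathbf y_n^{\ell-1}+b$. Eliminating $z$ gives

$$
y_n-2y_{n-1}+y_{n-2}=-h^2\big[\sigma(A_n)+\alpha y_{n-1}\big],\qquad A_n=wy_{n-1}+x_n, \tag{2}
$$

with $y_{-1}=y_0=0$. We set $\kappa_n=\sigma'(A_n)\in(0,1]$.

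We also study two noisy versions of (2).

* **(a) Pre-activation noise:** $A_n=wy_{n-1}+x_n+\eta_n$.
* **(b) Force noise:** $\eta_n$ is added inside the square bracket.

For each neuron, the $\eta_n$ are i.i.d. centered Gaussians of positive variance, independent of the noise in lower layers. Neurons of the same layer may have correlated noise. Gradients are taken with the noise held fixed. If $L=1$ and $\mathbf V^1$ has no zero row, model (a) covers the unmodified network with Gaussian noise added to its input.

### 2.1 Motivation and background

Linearizing (2) gives an oscillator of stiffness $q_n=\alpha+w\kappa_n$. This lies between

$$
a_0=\min(\alpha,\alpha+w)\quad\text{and}\quad a_1=\max(\alpha,\alpha+w).
$$

The fastest way to pump such an oscillator is to alternate between the two extreme stiffnesses. To describe the resulting rate, let $a_0\le a_1$ be any numbers with $a_1\ge0$. For $\mu>\sqrt{a_0^-}$ define

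$$
t_0(\mu)=\int_\mu^\infty\!\frac{ds}{s^2+a_0},\quad t_1(\mu)=\int_{-\infty}^\mu\frac{ds}{s^2+a_1},\quad F(\mu)=\frac12\log\frac{\mu^2+a_1}{\mu^2+a_0}-\mu(t_0+t_1),
$$

with $F=-\infty$ if $a_1=0$. The rate is

$$
\lambda(a_0,a_1)=\inf\Big\{\mu>\sqrt{a_0^-}:\ F(\mu)\le0\Big\}. \tag{3}
$$

Appendix A.1 shows that $\lambda>0$ exactly when $a_0<a_1$, and that

$$
\frac{\sqrt{a_0}}{2\pi}\log\frac{a_1}{a_0}\le\lambda(a_0,a_1)\le\frac{\sqrt{a_1}}{2\pi}\log\frac{a_1}{a_0}\qquad(a_0>0). \tag{4}
$$

Thus $\lambda\sim|w|/(2\pi\sqrt\alpha)$ as $w/\alpha\to0$.

### 2.2 Comparison with related work

The gradient estimates of Rusch & Mishra (2021a) and Rusch et al. (2022) concern dissipative architectures and small time steps. Linear oscillatory models (Rusch & Rus, 2025) avoid a modulated stiffness by making the recurrence linear.

For Hamiltonian networks, Galimberti et al. (2021) prove that sensitivity matrices have norm at least one. They also give an upper bound and an example of unbounded gradients. Mikhaeil et al. (2022) relate exploding gradients to chaos. Salvador-Pomarol et al. (2026) place the frozen-time spectrum of a second-order RNN on the unit circle, and note that this does not control time-varying products. Our estimates concern those products.

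The number (3) is not new. It is the maximal Lyapunov exponent of a continuous-time switched system in $\mathrm{SL}_2(\mathbb R)$, a problem solved in general by Agrachev & Motta (2025). We add a non-asymptotic bound for the discrete multilayer network, and we realize the rate by the loss gradient with bounded data.

Stabilization by noise is known for random networks in the mean-field limit (Molgedey et al., 1992). Lim et al. (2021) prove it for stochastic RNNs under conditions relating the noise to the weights. Our result needs no such relation. It uses the unbounded phase space: on a torus, weakly perturbed area-preserving maps can have positive exponents (Blumenthal et al., 2017).

We borrow three techniques. The use of entropy increments follows Benjamini et al. (2015). Blockwise conjugation of transfer matrices comes from canonical systems (Romanov, 2017), where determinants like the one in Lemma B.1 also appear (Langer et al., 2024). The lower bound with noise combines subharmonicity (Herman, 1983) with phase averaging for sparse potentials (Kiselev et al., 1998).

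### 2.3 On the range of validity of the cubic bound

Appendix C.2 of Rusch & Mishra (2021b) uses the inequality $(1+\gamma\Delta t)^n\le1+2\gamma n\Delta t$, where $\gamma=\gamma_0+\gamma_0^2/2$ and $\gamma_0=\max(2,\|\mathbf w^L\|_\infty+\alpha)$. As $\Delta t\to0$ with $t=n\Delta t$ fixed, this becomes $e^{\gamma t}\le1+2\gamma t$, which fails for $\gamma t\ge1.3$. The argument therefore needs $T=\mathcal O(1/\gamma)$, however small the step. Its chain rule also retains only one path through layers and time. Our proofs sum over all paths and use no estimate from that paper.

## 3. Rigorous analysis of UnICORNN over long horizons

**On the exploding gradient problem for arbitrary inputs.** For each neuron write $\tilde a=a/(1-h^2a/4)$ and $\nu=1+h^2a_0^-/4$. Taking maxima over all neurons, set

$$
\Lambda=\max\ \hat\sigma(c)\,\nu\,\lambda(\tilde a_0,\tilde a_1),\qquad \Lambda_0=\max\ \hat\sigma(c)\,\lambda(a_0,a_1).
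$$

Then $\Lambda\to\Lambda_0$ as $\Delta t\to0$.

**Proposition 3.1.** *Assume that $h^2a_1<4$ for every neuron of (1). For every $N$, all inputs and targets, and every parameter $\theta$ of layer $\ell$,*

$$
\left|\frac{\partial\mathcal E}{\partial\theta}\right|\le(\bar Y+Y)\,D\,g^{L-\ell+1}\Big(\prod_{j=\ell+1}^L\|\mathbf V^j\|_1\Big)\,e^{\Lambda(T+(L-\ell)\Delta t)}. \tag{5}
$$

*Here $\|\cdot\|_1$ is the largest absolute column sum, and*

$$
Y=\max\frac{T\min(T,\alpha^{-1/2})}{1-\alpha h^2/4},\quad g=\max\frac{T\min(\nu T,(a_0^+)^{-1/2})}{1-\alpha h^2/4},\quad D=\max(U,Y,2+2\alpha Y).
$$

*The first two maxima run over neurons, and $0^{-1/2}=\infty$.*

This is proved in Appendix A.3. The hypothesis is the usual step restriction for the symplectic Euler method and does not involve $N$. The case $\alpha=0$, where the earlier bound is infinite, is included. For small $T$, (5) is $\mathcal O(T^{2(L-\ell+1)})$, compared with the earlier $\mathcal O(T)$.

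For one layer with all $a_0>0$, (5) is cubic as long as $\Lambda T=\mathcal O(1)$. When $\|\mathbf w\|_\infty\ll\alpha$ and the step is small, this extends the justified horizon from order $1/\gamma$ to order $\sqrt\alpha/\|\mathbf w\|_\infty$.

As an illustration, one permuted MNIST experiment of Rusch & Mishra (2021b) has $N=784$, $\Delta t=0.19$ and $\alpha=30.65$. It is initialized with $0\le w\le1$ and $|c|\le0.1$. There $\gamma T>7\cdot10^4$, whereas (4) gives $\Lambda T<2.6$.

**On the sharpness of the rate.** The exponential factor cannot be removed.

**Proposition 3.2.** *Let $L=1$, $\mathbf w^1\neq0$, and let $\mathbf V^1$ have no zero row. For every $\delta\in(0,\Lambda_0)$ there are $C,T_0,\Delta t_0>0$ with the following property. For every $\Delta t\le\Delta t_0$ there are infinite input and target sequences, bounded by $C$, and a bias $b$ such that*

$$
\left|\frac{\partial\mathcal E}{\partial b}\right|\ge e^{(\Lambda_0-\delta)T}\qquad\text{whenever } T=N\Delta t\ge T_0 .
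$$

The proof is in Appendix A.4. Hence $\Lambda_0$ is the exact worst-case rate, in the small-step limit, of each such network. Since $C$ and $T_0$ do not depend on $\Delta t$, the cubic bound fails even if the step is chosen after $T$. It fails for arbitrarily small nonzero recurrent weights of either sign.

**On the exploding gradient problem in the presence of noise.** For a neuron, let $J_{n,k}=\partial(y_n,z_n)/\partial(y_k,z_k)$. Define

$$
\Gamma_N=\max_{\text{neurons}}\ \max_{1\le k\le n\le N}\|J_{n,k}\|_2,\qquad \mathcal G_N=\max_\theta\max_{n\le N}\left|\frac{\partial\mathcal E_n}{\partial\theta}\right| .
$$

Every $|\partial\mathcal E/\partial\theta|$ is at most $\mathcal G_N$.

**Proposition 3.3.** *Let $0<\alpha\Delta t^2<4$, and let the depth, width and weights be arbitrary. Put $\varrho=5/6$ in model (a) and $\varrho=1/2$ in model (b). For all $N\ge2$ and all deterministic inputs and targets,*

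$$
\begin{aligned}
\mathbb E\log\Gamma_N&\le CN^\varrho\sqrt{\log N},\\
\mathbb E\log^+\mathcal G_N&\le CN^\varrho\sqrt{\log N}+\log\big((1+U)(1+\bar Y)\big).
\end{aligned}\tag{6}
$$

*The constant $C$ depends only on the network (including $\alpha$ and $\Delta t$), the noise variances, and $\mathbf u_1,\mathbf u_2$. For fixed infinite input and target sequences of at most polynomial growth, almost surely $\log^+\mathcal G_N=\mathcal O(N^\varrho\log^2N)$.*

This is proved in Appendices B.1–B.3. The input need not be stationary, and no condition is placed on the frequencies. In particular, the exponential growth in Proposition 3.2, for $\alpha>0$, is destroyed almost surely by input noise of any positive variance.

**On the vanishing gradient problem.** Each $J_{n,k}$ has determinant one, so its smallest singular value is at least $1/\Gamma_N$. Thus (6) also excludes exponential decay of a neuron's state sensitivity, in every direction and between all pairs of times.

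**On the limits of stabilization.** Noise does not restore a polynomial bound.

**Proposition 3.4.** *Let $L=1$ and $0<\alpha\Delta t^2<4$. Suppose that some neuron has $w\ne0$, $\mathbf v\neq0$ and $\arccos(1-\alpha h^2/2)\notin\pi\mathbb Q$. In either noise model there is $C$ such that, for every large $N$, some deterministic data with $\mathbf u_1=\mathbf u_2=0$, $U\le C\sqrt N$ and $\bar Y\le1$ give*

$$
\mathbb E\log^+\left|\frac{\partial\mathcal E}{\partial b}\right|\ge\frac{\sqrt N}{C}.
$$

The proof is in Appendix B.4. Inputs of this size contribute only $\mathcal O(\log N)$ to (6). Therefore, in model (b), the bound (6) is optimal up to the factor $\sqrt{\log N}$.

## 4. Discussion

We have replaced the short-horizon gradient bound for UnICORNN by one valid for all horizons and depths. Its exponential rate is attained by single-layer networks in the small-step limit. We have also shown that arbitrarily weak noise excludes exponential growth for all weights, while each step of the network remains invertible and area preserving in each neuron.

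Several questions remain open. In model (a) the optimal exponent lies in $[1/2,5/6]$, and we have not determined it. Proposition 3.4 uses inputs of size $\sqrt N$, so it gives no lower bound for uniformly bounded inputs. For deep networks we require noise in every layer. Finally, the constant in (6) deteriorates as the noise vanishes, and we make no empirical claim about training.

# Supplementary Material

## A. Rigorous bounds without noise

### A.1 Properties of the rate

If $a_1=0$, then $\lambda=\sqrt{-a_0}$. If $a_1>0$, differentiation gives $F'=-(t_0+t_1)<0$, and $F\to-\infty$ as $\mu\to\infty$. So $\lambda$ is either the unique zero of $F$ or the endpoint $\sqrt{a_0^-}$.

Strict monotonicity and joint continuity of $F$ show that $\lambda$ is continuous on $\{a_1>0\}$. Since $a_1=0$ implies $\tilde a_1=0$, we get $\Lambda\to\Lambda_0$ in all cases.

If $a_0=a_1$, then $F<0$ and $\lambda=0$. If $a_0<0$, then $\lambda>0$ by definition. If $0\le a_0<a_1$, then $F(0+)=\frac12\log(a_1/a_0)\in(0,\infty]$, so again $\lambda>0$. For $a_0>0$,

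$$
\frac12\log\frac{a_1}{a_0}=\int_0^\lambda(t_0+t_1)\,d\mu,\qquad \frac{\pi}{\sqrt{a_1}}\le t_0+t_1\le\frac\pi{\sqrt{a_0}},
$$

which gives (4).

**Lemma A.1.** *Let $q(t)\in[a_0,a_1]$ be piecewise constant, and let $\phi''+q\phi=0$, $\phi(0)=0$, $\phi'(0)=1$. Then*

$$|\phi(t)|\le\min\big(t,(a_0^+)^{-1/2}\big)\,e^{\lambda(a_0,a_1)t}\qquad(t\ge0).$$

*Proof.* Let $t'<t''$ be consecutive zeros of $\phi$; their existence requires $a_1>0$. Between them, $s=\phi'/\phi$ runs from $+\infty$ to $-\infty$ and satisfies $s'=-(s^2+q)$.

Fix $\mu>\sqrt{a_0^-}$. Put $q_*(s)=a_0$ for $s>\mu$ and $q_*(s)=a_1$ otherwise, and define

$$
W(s)=\int_\mu^s\frac{r-\mu}{r^2+q_*(r)}\,dr .
$$

Then

$$
\frac d{dt}\big[\log|\phi|-\mu t+W(s)\big]=\frac{(s-\mu)(q_*(s)-q)}{s^2+q_*(s)}\le0 .
$$

The difference $W(s)-\log|s|$ tends to $-\frac12\log(\mu^2+a_0)-\mu t_0$ as $s\to+\infty$, and to $-\frac12\log(\mu^2+a_1)+\mu t_1$ as $s\to-\infty$. Consequently

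$$
\log\frac{|\phi'(t'')|}{|\phi'(t')|}\le\mu(t''-t')+F(\mu), \tag{7}
$$

with equality if $q=q_*(s)$ throughout. Letting $\mu\downarrow\lambda$ and iterating gives $|\phi'(t')|\le e^{\lambda t'}$ at every zero $t'$.

Now let $t'$ be the last zero in $[0,t]$. Let $S''+a_0S=0$ with $S(0)=0$ and $S'(0)=1$. Sturm comparison gives $|\phi(t)|\le|\phi'(t')|\,S(t-t')$. Finally, $S(r)\le\min(r,a_0^{-1/2})$ if $a_0>0$, and $S(r)\le re^{r\sqrt{-a_0}}\le re^{\lambda r}$ otherwise. ∎

### A.2 Pointwise bounds on Green's functions and hidden states

Consider the recursion

$$
\xi_n-2\xi_{n-1}+\xi_{n-2}=-h^2(q_n\xi_{n-1}+f_n). \tag{8}
$$

Let $G_{n,k}$ solve it with $f=0$ for $n>k$, starting from $G_{k-1,k}=0$ and $G_{k,k}=1$. The solution of (8) with zero initial data is then $\xi_n=-h^2\sum_{k=1}^nG_{n,k}f_k$.

**Lemma A.2.** *If $q_n\in[a_0,a_1]$ and $h^2a_1<4$, then, with $t=\nu h(n-k+1)$,*

$$
h|G_{n,k}|\le\frac{\min(t,(a_0^+)^{-1/2})}{1-\alpha h^2/4}\,e^{\lambda(\tilde a_0,\tilde a_1)t}.
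$$

*Proof.* We embed the recursion exactly into a continuous oscillator. Put

$$
Z_n=\Big(\frac{\xi_n+\xi_{n-1}}2,\ \frac{\xi_n-\xi_{n-1}}h\Big)^\top,\qquad M_q=\begin{pmatrix}0&1\\-\tilde q&0\end{pmatrix}.
$$

For $f=0$, substitution in (8) gives

$$
(\mathrm{Id}-\tfrac h2M_{q_n})Z_n=(\mathrm{Id}+\tfrac h2M_{q_n})Z_{n-1}.
$$

Since $M_q^2=-\tilde q\,\mathrm{Id}$ and $1+h^2\tilde q/4=(1-h^2q/4)^{-1}>0$, we have

$$
\mathrm{Id}\pm\tfrac h2M_q=\frac{e^{\pm h_qM_q/2}}{\sqrt{1-h^2q/4}},\qquad h_q=\int_0^h\frac{dr}{1+\tilde qr^2/4}\le\nu h .
$$

Hence $Z_n=e^{h_{q_n}M_{q_n}}Z_{n-1}$. For $\xi_n=hG_{n,k}$ we also have

$$
Z_k=(\mathrm{Id}+\tfrac h2M_\alpha)(0,1)^\top,\qquad \xi_n=(1,0)(\mathrm{Id}+\tfrac h2M_\alpha)Z_n .
$$

Thus $(1-\alpha h^2/4)\,hG_{n,k}=\phi(t')$ for some $t'\le t$, where $\phi$ is as in Lemma A.1 with stiffness in $[\tilde a_0,\tilde a_1]$. That lemma and $\tilde a_0\ge a_0$ give the claim. ∎

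The state equation (2) has the form (8) with $q_n=\alpha$ and $|f_n|\le1$. Lemma A.2 with $a_0=a_1=\alpha$ therefore gives $|y_n|\le Y$ for every neuron and every $n\le N$.

### A.3 On the exploding gradient problem and proof of Proposition 3.1

For any neuron, $\xi_n=\partial_\theta y_n$ solves (8) with $q_n=\alpha+w\kappa_n$ and zero initial data. If $\theta$ is its own parameter $w$, $b$, $\mathbf v_j$ or $c$, then $f_n$ is, respectively,

$$
\kappa_ny_{n-1},\qquad\kappa_n,\qquad\kappa_n(\mathbf y_n^{\ell-1})_j,\qquad2(1-\hat\sigma(c))\big[\sigma(A_n)+\alpha y_{n-1}\big]. \tag{9}
$$

Each of these is bounded by $D$. The other neurons of layer $\ell$ do not depend on $\theta$. For a neuron of layer $j>\ell$, we have $f_n=\kappa_n\,\mathbf v\cdot\partial_\theta\mathbf y_n^{j-1}$.

Lemma A.2 and $h\le T/N$ give $h^2|G_{n,k}|\le(g/N)e^{\Lambda\Delta t(n-k+1)}$. Therefore $\|\partial_\theta\mathbf y_n^\ell\|_1\le Dg\,e^{\Lambda n\Delta t}$, and for $j>\ell$,

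$$
\|\partial_\theta\mathbf y_n^j\|_1\le\frac gN\|\mathbf V^j\|_1\sum_{k=1}^ne^{\Lambda\Delta t(n-k+1)}\|\partial_\theta\mathbf y_k^{j-1}\|_1 .
$$

By induction, each further layer multiplies the bound by $g\|\mathbf V^j\|_1e^{\Lambda\Delta t}$. Since $|\partial_\theta\mathcal E_n|\le(\bar Y+Y)\|\partial_\theta\mathbf y_n^L\|_1$, averaging over $n$ proves (5). ∎

### A.4 On the sharpness of the rate and proof of Proposition 3.2

Choose a neuron attaining $\Lambda_0$, and write $\lambda=\lambda(a_0,a_1)>0$.

*Step 1: a periodic pump.* We construct a $P$-periodic function $\kappa$, equal on $[0,P)$ to the indicator of an interval, and a solution of $\psi''+q\psi=0$ with $q=\alpha+w\kappa$, such that

$$
\psi(t+P)=\rho^{-1}\psi(t),\qquad|\rho|=e^{\lambda P},\qquad\int_0^P\kappa\psi\,dt\neq0 . \tag{10}
$$

If $\lambda=\sqrt{a_0^-}$, then $a_0=\alpha+w<0$. In this case take $P=1$, $\kappa=1$ and $\psi=e^{-\lambda t}$.

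Otherwise $F(\lambda)=0$. Evaluate $t_0,t_1$ at $\lambda$, and put $P=t_0+t_1$. Let $q$ be $P$-periodic, equal to $a_0$ on $[0,t_0)$ and to $a_1$ on $[t_0,P)$. For the solution $\phi$ of Lemma A.1, the ratio $\phi'/\phi$ reaches $\lambda$ at time $t_0$ and $-\infty$ at time $P$. Equality holds in (7), so $\phi(t+P)=-e^{\lambda P}\phi(t)$ on $\mathbb R$, and $\phi$ vanishes exactly on $P\mathbb Z$.

Since $q(t_0-t)=q(t)$ almost everywhere, $\psi(t)=\phi(t_0-t)$ is also a solution. It has no zero in $(0,t_0)$ or $(t_0,P)$. This gives (10) with $\rho=-e^{\lambda P}$.

Let $\Pi$ be the affine period map of $\xi''+q\xi=-\kappa$, acting on $Z=(\xi,\xi')$. Put $\Omega(Z)=\psi(0)\xi'-\psi'(0)\xi$. Integrating $(\psi\xi'-\psi'\xi)'=-\kappa\psi$ yields

$$
\Omega(\Pi Z)=\rho\,\Omega(Z)+r,\qquad r=-\rho\int_0^P\kappa\psi\,dt\ne0 . \tag{11}
$$

The linear part of $\Pi$ has determinant one, so $\rho$ is a simple eigenvalue.

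*Step 2: bounded inputs.* Round the lengths of the phases to multiples of $h$, obtaining a period of $p$ steps. We prescribe the pre-activations: $A_n=0$ where $\kappa=1$, and $A_n=\varsigma_jR$ on the remaining steps of the $j$-th period. Here $R$ is a large constant and $\varsigma_j=\pm1$. Equation (2) then determines $y_n$, and we choose $\mathbf u_n$ parallel to $\mathbf v$ with $\mathbf v\cdot\mathbf u_n=A_n-wy_{n-1}-b$.

Over the $j$-th period the state changes by $X\mapsto QX+\varsigma_jX_*$. Here $Q$ is the propagator of the unforced oscillator of stiffness $\alpha$, and $X_*$ is bounded uniformly for small $h$.

* If $\alpha>0$, the proof of Lemma A.2 shows that $Q$ is a rotation $e^{i\varphi}$ in coordinates uniformly equivalent to $(y,z)$. Choose $\varsigma=\pm1$ with $|e^{i\varphi}-\varsigma|\ge\sqrt2$, and put $\varsigma_j=\varsigma^j$. The resulting geometric sums are bounded.
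* If $\alpha=0$, then $Q^j=\mathrm{Id}+j(Q-\mathrm{Id})$. Repeating the signs $+,-,-,+$ returns the state to zero every four periods.

Thus $y_n$ and $\mathbf u_n$ are bounded uniformly in $n$ and in small $h$.

*Step 3: growth.* The derivative $\xi_n=\partial_by_n$, taken with these inputs fixed, solves (8) with $f_n=\kappa_n$. The sequence $\kappa_n\in\{1,\sigma'(R)\}$ has period $p$, because $\sigma'$ is even.

As $h\to0$ and $R\to\infty$, the discrete solution maps converge, uniformly over one period, to those of $\xi''+q\xi=-\kappa$. This is the convergence of the symplectic Euler method on each constant-coefficient phase. Since $\rho$ is simple, the discrete period map satisfies (11) with $\Omega_h,\rho_h,r_h$ arbitrarily close to $\Omega,\rho,r$.

Fix $R$ large and $\Delta t_0$ small enough that, in addition, $|\rho_h|\ge e^{(\lambda-\delta/2)ph}$. Let $Z^{(j)}=(\partial_by,\partial_bz)$ after $j\ge1$ periods. Then

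$$
\Omega_h(Z^{(j)})=r_h\frac{\rho_h^j-1}{\rho_h-1},\qquad\text{so}\qquad|Z^{(j)}|\ge C^{-1}|\rho_h|^j .
$$

The $L^1(0,P)$ norm of a homogeneous solution is a norm on its initial data. By the same convergence, the sum of $h|\xi_n|$ over the next period is therefore at least $C^{-1}|Z^{(j)}|-C$.

Choose the bounded targets $\bar y_n=y_n-\operatorname{sgn}\xi_n$ for this neuron, and zero for the others. Using the last complete period, we obtain for large $T$

$$
\frac{\partial\mathcal E}{\partial b}=\frac1N\sum_{n=1}^N|\xi_n|\ge\frac{C^{-1}e^{(\lambda-\delta/2)Nh}-C}{Nh}.
$$

The constants do not depend on $h$, and $Nh=\hat\sigma(c)T$. The claim follows. ∎

## B. Rigorous bounds with noise

Fix a neuron and condition on the noise in lower layers, so that $(x_n)$ is deterministic. The constants below are uniform in this conditioning.

### B.1 Products of shears

Define $\beta\in(0,\pi)$ by $\cos\beta=1-\alpha h^2/2$, and put $\omega=h^2w/\sin\beta$. For a real sequence $\xi$, let $\zeta_n=\xi_n-e^{-i\beta}\xi_{n-1}$. Then

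$$
\zeta_n-e^{i\beta}\zeta_{n-1}=\xi_n-2\cos\beta\,\xi_{n-1}+\xi_{n-2},\qquad\xi_n\sin\beta=\operatorname{Im}(e^{i\beta}\zeta_n). \tag{12}
$$

Applied to $y$, this gives

$$
|y_n|\le Cn\ \text{ in model (a)},\qquad|y_n|\le C\sum_{k\le n}(1+|\eta_k|)\ \text{ in model (b)}. \tag{13}
$$

Identify $\mathbb C$ with $\mathbb R^2$ and put $e_n=e^{-in\beta}$. For a solution of the homogeneous linearized equation, (12) shows that $v_n=e^{-in\beta}\zeta_n$ satisfies $v_n=S_nv_{n-1}$, where

$$
S_nv=v-\omega\kappa_n\det(e_n,v)\,e_n .
$$

Consequently

$$
\|J_{n,k}\|\le C\|S_n\cdots S_{k+1}\|,\qquad\|S_n\|\le e^{|\omega|\kappa_n}. \tag{14}
$$

If $w=0$ the Jacobians are bounded, so we assume $w\ne0$. The next lemma shows that only non-parallel shears can produce exponential growth.

**Lemma B.1.** *Let $B$ be an interval of at most $\tau$ integers, and set*

$$
Q_B=\sum_{k<n,\ k,n\in B}\kappa_k\kappa_n\sin^2((n-k)\beta).
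$$

*The product of the $S_n$ over any subinterval of $B$ has norm at most $2\tau\exp\big(2|\omega|\sqrt{2+Q_B}\big)$.*

*Proof.* Let $\Sigma=\tau^{-1}\mathrm{Id}+\sum_{n\in B}\kappa_ne_ne_n^\top$. The Cauchy–Binet formula gives

$$
\det\Sigma=\tau^{-2}+\tau^{-1}\sum_{n\in B}\kappa_n+Q_B\le2+Q_B .
$$

The matrix $P=(\det\Sigma)^{1/4}\Sigma^{-1/2}$ has determinant one, and $\|P\|\|P^{-1}\|\le\sqrt{1+\tau^2}\le2\tau$. Conjugation by $P$ replaces $e_n$ by $Pe_n$ in $S_n$, so $\|PS_nP^{-1}\|\le1+|\omega|\kappa_n|Pe_n|^2$. Finally,

$$
\sum_{n\in B}\kappa_n|Pe_n|^2=\sqrt{\det\Sigma}\ \operatorname{tr}(\mathrm{Id}-\tau^{-1}\Sigma^{-1})\le2\sqrt{\det\Sigma}.\qquad∎
$$

### B.2 Entropy and anti-concentration

Let $X_n=(y_{n-1},y_n)$, and let $H_n$ be its differential entropy. For $n\ge3$, let $I_n$ be the mutual information of $\eta_n$ and $X_n$.

**Lemma B.2.** $\displaystyle\sum_{n=3}^N\sqrt{I_n}\le C\sqrt{N\log N}$.

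*Proof.* The map $(\eta_1,\eta_2)\mapsto(y_1,y_2)$ is triangular and injective. Its Jacobian determinant is $h^4\kappa_1\kappa_2$ in model (a) and $h^4$ in model (b). In model (a), $|x_1|+|x_2|\le C$, by (13) for the preceding layer or by the dependence of $C$ on $\mathbf u_1,\mathbf u_2$. Since $\log\kappa_n\ge-2|A_n|$, the change of variables formula gives $H_2\ge-C$ in both models.

By (13), $\mathbb E|X_n|^2\le Cn^2$. Gaussians maximize entropy for a given second moment, so $H_n\le C+2\log n$.

For fixed $\eta_n$, the map $X_{n-1}\mapsto X_n$ is an area-preserving diffeomorphism. Moreover, $\eta_n$ is independent of $X_{n-1}$. Hence the conditional entropy of $X_n$ given $\eta_n$ is $H_{n-1}$. Inductively all these entropies are finite, and $I_n=H_n-H_{n-1}$. Thus $\sum_{n=3}^NI_n\le C\log N$, and Cauchy–Schwarz concludes the proof. ∎

Put $K_R(t)=\sigma'((|t|-R)^+)$. Let $p_n=\kappa_n$ in model (a) and $p_n=1$ in model (b).

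**Lemma B.3.** *For $n\ge3$, $s\ne0$, $R\ge0$ and every Borel function $\chi$,*

$$
\mathbb E\big[p_nK_R(sy_n+\chi(y_{n-1}))\big]\le C\Big(1+\frac{R+1}{|s|}\Big)\sqrt{I_n},
$$

*where $C$ does not depend on $n,s,R,\chi$.*

*Proof.* Fix $r\ge0$ and let $\mathcal A_r=\{|y_n+\chi(y_{n-1})/s|\le r\}$. Let $\Psi(X_n)$ be $y_n+\chi(y_{n-1})/s$, clipped to $[-r-1,r+1]$.

Let $\eta'$ be a copy of $\eta_n$, independent of everything else. Let $X_n'=(y_{n-1},y_n')$ be the state obtained by using $\eta'$ in place of $\eta_n$. Since $y_n$ decreases with $\eta_n$, exchangeability gives

$$
\mathbb E|\Psi(X_n)-\Psi(X_n')|=2\,\mathbb E\big[\operatorname{sgn}(\eta'-\eta_n)\Psi(X_n)\big]. \tag{15}
$$

The right side would vanish if $\eta_n$ and $X_n$ were independent. By Pinsker's inequality, their joint law is within $\sqrt{2I_n}$ of the product law in $L^1$. So (15) is at most $2(r+1)\sqrt{2I_n}$.

On $\mathcal A_r$ we have $|\Psi(X_n)-\Psi(X_n')|\ge\min(1,|y_n-y_n'|)$. The addition formula for $\tanh$ gives

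$$
|\sigma(A+t)-\sigma(A)|\ge\tfrac12\sigma'(A)|\sigma(t)| .
$$

As $h<1$, it follows in both models that $\min(1,|y_n-y_n'|)\ge\frac12h^2p_n|\sigma(\eta'-\eta_n)|$. We integrate over $\eta'$ and use $\inf_t\mathbb E|\sigma(\eta'-t)|>0$ to obtain

$$
\mathbb E[p_n\mathbf 1_{\mathcal A_r}]\le C(r+1)\sqrt{I_n}.
$$

The superlevel sets of $K_R$ are centered intervals. Their half-lengths, integrated over the levels in $(0,1)$, total $\frac12\int K_R=R+1$. Integrating the last inequality over these levels proves the lemma. ∎

### B.3 On the exploding gradient problem with noise and proof of Proposition 3.3

Let $\Gamma=\max_{k\le n\le N}\|J_{n,k}\|\ge1$ for the fixed neuron.

*Model (b).* Here $\kappa_{n+1}=K_0(wy_n+x_{n+1})$. Lemma B.3 gives $\mathbb E\kappa_{n+1}\le C\sqrt{I_n}$ for $n\ge3$. By (14) and Lemma B.2,

$$
\mathbb E\log\Gamma\le C+|\omega|\sum_{n\le N}\mathbb E\kappa_n\le C\sqrt{N\log N}.
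$$

*Model (a).* Let $3\le k<n\le k+\tau$. Iterating (12) for $y$ and using $|\sigma|\le1$ gives

$$
\Big|y_{n-1}\sin\beta-y_k\sin((n-k)\beta)+y_{k-1}\sin((n-k-1)\beta)\Big|\le h^2\tau .
$$

Therefore $\kappa_n\le K_{|\omega|\tau}(sy_k+\chi(y_{k-1}))$, where

$$
s=\frac{w\sin((n-k)\beta)}{\sin\beta},\qquad\chi(y)=x_n+\eta_n-\frac{w\sin((n-k-1)\beta)}{\sin\beta}\,y .
$$

The variable $\eta_n$ is independent of $(\eta_k,X_k)$. We condition on it and apply Lemma B.3 at time $k$. This yields

$$
\sin^2((n-k)\beta)\,\mathbb E[\kappa_k\kappa_n]\le C\tau\sqrt{I_k}, \tag{16}
$$

which also holds trivially if $s=0$.

For an integer $1\le\tau\le N$, partition $\{3,\dots,N\}$ into at most $2N/\tau$ intervals $B$ of length at most $\tau$. By (16) and Lemma B.2,

$$
\sum_B\mathbb EQ_B\le C\tau^2\sqrt{N\log N}.
$$

Split every product in (14) along these intervals; the remaining factor $S_2$ is bounded. Lemma B.1 and Cauchy–Schwarz give

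$$
\mathbb E\log\Gamma\le C\frac N\tau\log(2\tau)+C\Big(\frac N\tau\,\tau^2\sqrt{N\log N}\Big)^{1/2}.
$$

For $\tau=\lceil N^{1/6}\sqrt{\log N}\rceil$, both terms are $\mathcal O(N^{5/6}\sqrt{\log N})$.

*The whole network.* Removing the conditioning and summing over neurons proves the first bound in (6).

Let $\eta_*$ be one plus the sum of the absolute values of all noise variables up to time $N$. Jensen's inequality gives $\mathbb E\log\eta_*\le C\log N$. By (13), all states are at most $CN\eta_*$, and the source terms (9) are at most $CN\eta_*(1+U)$. This also covers the term $\eta_n$ in the bracket in model (b), and Gaussian noise added to the input.

Since $|G_{n,k}|\le C\Gamma_N$, the induction of Appendix A.3 gives

$$
\mathcal G_N\le C(1+U)(1+\bar Y)(N\eta_*)^2(N\Gamma_N)^L .
$$

This proves the second bound in (6). For data of polynomial growth, Markov's inequality then gives

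$$
\mathbb P\big(\log^+\mathcal G_{2^j}>2^{j\varrho}j^2\big)\le Cj^{-3/2}.
$$

The Borel–Cantelli lemma and the monotonicity of $\mathcal G_N$ in $N$ give the almost sure statement. ∎

### B.4 On the limits of stabilization and proof of Proposition 3.4

We first choose the inputs at random. Let $R=M\sqrt N$, with $M$ a large constant. For $n\ge3$, choose $\mathbf u_n$ parallel to $\mathbf v$ so that the $x_n$ are i.i.d. uniform on $[-R,R]$ and independent of the noise. Let $\mathcal F_n$ be generated by the inputs and noise up to time $n$. Below, $C$ does not depend on $M$, and $o(1)$ refers to $N\to\infty$, uniformly in $n$.

*Step 1: the state stays in the range of the input.* For $|t|\le R/2$,

$$
\mathbb E\,\sigma(t+x_n)=\frac{\log\cosh(R+t)-\log\cosh(R-t)}{2R}=\frac tR+\mathcal O(e^{-R}).
$$

Using Gaussian tails in model (a), we get in both models

$$
\mathbb E[\sigma(A_n)\mid\mathcal F_{n-1}]=\frac{wy_{n-1}}R+\mathcal O(e^{-R})\qquad\text{on }\{|wy_{n-1}|\le R/4\}.
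$$

Let $n_*$ be the first $n\in[2,N]$ with $|wy_n|>R/4$, or $N$ if there is none. For $3\le n\le n_*$,

$$
y_n-2\cos\beta_R\,y_{n-1}+y_{n-2}=\varepsilon_n+\mathcal O(e^{-R}),\qquad2\cos\beta_R=2-h^2(\alpha+w/R).
$$

Here the $\varepsilon_n$ are martingale differences of bounded variance, and $\beta_R\to\beta$. Apply (12) with $\beta_R$ in place of $\beta$. The stopped martingale $\sum_{3\le n\le n_*}e^{-in\beta_R}\varepsilon_n$ has second moment at most $CN$, so $\mathbb Ey_{n_*}^2\le CN$. Hence

$$
\mathbb P\Big(\max_{2\le n\le N}|wy_n|>R/4\Big)\le C/M^2 . \tag{17}
$$

*Step 2: a shear increases the logarithm on average over the phase.* Form $\zeta_n$ from $\xi_n=\partial_by_n$. By (12),

$$
\zeta_n=\Theta_{\kappa_n}(e^{i\beta}\zeta_{n-1}),\qquad\Theta_\kappa(\zeta)=\zeta-\kappa(\omega\operatorname{Im}\zeta+h^2).
$$

Put $\delta=h^2/(6+2|\omega|)$ and $\Phi(\zeta)=\log^+(|\zeta|/\delta)$. Define

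$$
\mathcal D(\zeta)=\frac12\int_{\mathbb R}\big[\Phi(\Theta_{\sigma'(t)}\zeta)-\Phi(\zeta)\big]\,dt .
$$

Since $\operatorname{Im}\Theta_\kappa\zeta=\operatorname{Im}\zeta$, differentiation in $\kappa$ shows that $|\Phi(\Theta_\kappa\zeta)-\Phi(\zeta)|\le C\kappa$. So $\mathcal D$ is bounded. Moreover, $1+|\Theta_\kappa\zeta|$ and $1+|\zeta|$ are comparable, uniformly in $\kappa\in[0,1]$. For small $\epsilon$ it follows that

$$
|\zeta-\zeta'|\le\epsilon(1+|\zeta|)\quad\Longrightarrow\quad|\mathcal D(\zeta)-\mathcal D(\zeta')|\le C\int_{\mathbb R}\min(\epsilon,\sigma'(t))\,dt, \tag{18}
$$

and the right side tends to zero with $\epsilon$.

We claim that the mean of $\mathcal D$ over every circle $|\zeta|=r$ is at least some $d_0>0$. We have

$$
\Theta_\kappa\zeta=(1+i\kappa\omega/2)\zeta-\kappa h^2-(i\kappa\omega/2)\bar\zeta .
$$

On the circle, $|\Theta_\kappa\zeta|$ is thus the modulus of a polynomial in $r/\zeta$ with constant term $(1+i\kappa\omega/2)r$.

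* If $r\ge\delta$, Jensen's formula shows that the mean of $\Phi(\Theta_\kappa\zeta)-\Phi(\zeta)$ is at least $\frac12\log(1+\kappa^2\omega^2/4)$.
* If $r<\delta$, this difference is nonnegative. For $\kappa\ge1/2$ it is at least $\log2$, because $|\Theta_\kappa\zeta|\ge h^2/2-(1+|\omega|)\delta=2\delta$.

Integration in $t$ proves the claim.

By (18), the functions $\varphi\mapsto\mathcal D(re^{i\varphi})$, $r\ge0$, form a bounded equicontinuous family. Rotation by $\beta$ equidistributes uniformly on such a family. Hence there is a fixed integer $\tau$ with

$$
\frac1\tau\sum_{j=1}^\tau\mathcal D(e^{ij\beta}\zeta)\ge\frac{d_0}2\qquad\text{for all }\zeta\in\mathbb C . \tag{19}
$$

*Step 3: summation.* For $n\ge3$, the conditional density of $A_n$ given $\mathcal F_{n-1}$ is at most $1/(2R)$. On $\{|wy_{n-1}|\le R/4\}$, it equals $(1-o(1))/(2R)$ throughout $[-R/2,R/2]$. Together with (17), this gives

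$$
\mathbb E[\Phi(\zeta_n)-\Phi(\zeta_{n-1})]\ge\frac1R\Big(\mathbb E\,\mathcal D(e^{i\beta}\zeta_{n-1})-\frac C{M^2}-o(1)\Big). \tag{20}
$$

For $n\ge2$ and $0\le j<\tau$, the recursion gives

$$
|\zeta_{n+j}-e^{ij\beta}\zeta_n|\le C(1+|\zeta_n|)\sum_{k=n+1}^{n+j}\kappa_k .
$$

The last sum has expectation at most $\tau/R=o(1)$. By (18) and (19), the average of $\mathbb E\,\mathcal D(e^{i\beta}\zeta_{n-1})$ over any $\tau$ consecutive indices $n\ge3$ is therefore at least $d_0/2-o(1)$.

Fix $M$ so that $C/M^2\le d_0/8$ in (20). Summing (20) gives, for large $N$,

$$
\mathbb E\,\Phi(\zeta_N)\ge\frac{d_0N}{4R}=\frac{d_0}{4M}\sqrt N .
$$

Some deterministic input satisfies the same inequality, with the expectation taken over the noise alone.

It remains to choose the targets. For this neuron consider three target sequences: zero, the indicator of time $N$, and the indicator of time $N-1$. Let $g_0,g_1,g_2$ be the corresponding values of $\partial_b\mathcal E$. Then $\xi_N=N(g_0-g_1)$ and $\xi_{N-1}=N(g_0-g_2)$. Since $|\zeta_N|\le|\xi_N|+|\xi_{N-1}|$,

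$$
\Phi(\zeta_N)\le\log(4N/\delta)+\sum_{j=0}^2\log^+|g_j| .
$$

Taking expectations shows that one of the three target sequences has the required property. ∎
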